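# RANDOM COORDINATE DESCENT ALONG A WALK FOR SINGLY LINEAR CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Necoara and Patrascu minimizes a smooth convex function under one linear constraint by updating the two ends of an independently drawn edge of a network. Its speed is governed by an eigenvalue $\lambda_2(Q)$. We ask what is lost when the edges must be the successive steps of a walk, so that one token can carry the iterate. For $\sigma$-strongly convex quadratics in $n$ variables and any stationary irreducible Markov chain, we prove that the expected relative error after $k$ steps is at most $2\sqrt n\,e^{-\sigma\mu k/12}$, where $\mu$ is the smaller of $\lambda_2(Q)$ and a second explicit eigenvalue. If the block Lipschitz constants are proportional to the squared block norms of the constraint vector, then $\mu=\lambda_2(Q)$, so no mixing time factor is paid. For blocks of dimension at least two, the exponent is optimal in the worst case up to a constant, and the best chain solves an SDP. For general convex objectives with equal Lipschitz constants and equal block norms, we give a walk whose guarantees on $N$ nodes are within $\mathcal O(\ln^2N)$ of those of the best independent sampling. For linear rates that do not depend on the block dimensions, no walk improves this factor.

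**Key words.** coordinate descent, linear coupling constraint, Markov chain sampling, token algorithm, semidefinite programming

**AMS subject classifications.** 90C25, 90C06, 60J20

## 1. Introduction.

Problems over networks often couple the variables of all nodes through one linear constraint. The random coordinate descent method (RCD) of Necoara and Patrascu [1] handles this constraint by updating two neighboring nodes at a time. It needs $\mathcal O(1/(\lambda_2(Q)\epsilon))$ iterations for expected accuracy $\epsilon$, where $Q$ is built from the edge probabilities.

The objective in [1] need not be separable. A partial gradient may therefore depend on updates just made elsewhere in the network, and an independently drawn pair must somehow learn of them. This difficulty disappears if the pairs are the steps of a walk. A token carrying the iterate, or a residual that determines the gradient, then passes from neighbor to neighbor, and no other message is needed. We ask: *does the rate of (RCD) survive when its edges form a walk?*

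The later analyses [2, 3, 4] keep independent sampling. The greedy and almost cyclic rules of [5, 6] require that any two coordinates can be paired. Sampling along a Markov chain has been studied without the coupling constraint, for incremental and stochastic gradient methods [7, 8] and for block coordinate descent [9]. Those bounds carry a factor that grows with a mixing or hitting time. In [10] the token is left to mix between updates. For least squares with Markovian data, a mixing time factor is unavoidable in general [11]. On a cycle with $N$ nodes, such a factor would turn the $N^3$ complexity of (RCD) into $N^5$.

We show that (RCD) behaves better, because $\lambda_2(Q)$ already accounts for the bottlenecks that slow the walk. For convex quadratics that are not exceptionally well conditioned, the cost of the constraint and the cost of the walk *add* (Theorem 3.3). This holds for every irreducible chain, reversible or not, up to a start-up cost logarithmic in the dimension. When the ratios $L_i/\|a_i\|^2$ defined below are equal, the second cost never exceeds the first. For blocks of dimension at least two, both costs are necessary for every stationary walk (Theorem 3.6).

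For arbitrary convex objectives with homogeneous data, we use a different walk and lose at most $\mathcal O(\ln^2N)$ (Theorem 4.2). This factor is sharp for linear rates that are independent of the block dimensions (Theorem 4.3).

Several tools are borrowed. The second moment operator in Section 3 is standard for Markov jump systems [12], and passing to continuous time is a standard treatment of nonreversible chains [13]. The new ingredient there is Lemma 3.2. In Section 4, the summation along a path follows the analysis of cyclic methods [14], and updates along random routes appear in gossip algorithms [15]. The lower bound uses slowly varying vectors on trees, of the kind familiar from property A [16].

Section 2 fixes the notation and recalls the rates for independent sampling. Section 3 treats Markov chains and the choice of their probabilities. Section 4 treats general convex objectives.

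## 2. Problem formulation.

Let $G=(V,E)$ be a connected undirected graph without loops, with $V=\{1,\dots,N\}$ and $N\ge2$. Node $i$ owns a block of dimension $n_i$, and $n=\sum_in_i$. We consider

$$f^*=\min_{x\in S}f(x),\qquad S=\{x\in\mathbb R^n:\ a^Tx=0\},\tag{2.1}$$

where every block $a_i$ of $a$ is nonzero and the optimal set $X^*$ is nonempty. We write $\nabla_if$ for the gradient in block $i$ and $\Pi$ for the orthogonal projector onto $S$. We also put

$$\delta(x)=f(x)-f^*,\qquad R(x_0)=\sup\{\|x-x^*\|:\ x\in S,\ f(x)\le f(x_0),\ x^*\in X^*\}.$$

The following assumption holds throughout.

ASSUMPTION 1. *The function $f$ is convex and differentiable, and $\nabla_if$ is Lipschitz continuous in block $i$ with constant $L_i>0$.*

Put $L_{ij}=L_i+L_j$. By [1, (3.1)], every $d$ supported on blocks $i$ and $j$ satisfies

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12L_{ij}\|d\|^2.\tag{2.2}$$

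Let $Q_{ij}$ be the orthogonal projector onto the vectors of $S$ supported on these two blocks. The step of [1] and the decrease it guarantees are

$$x^+=x-\frac1{L_{ij}}Q_{ij}\nabla f(x),\qquad f(x^+)\le f(x)-\frac{\|Q_{ij}\nabla f(x)\|^2}{2L_{ij}}.\tag{2.3}$$

Sums over $E$ count each edge once. For a probability distribution $p$ on $E$, define

$$Q=\sum_{(i,j)\in E}\frac{p_{ij}}{L_{ij}}Q_{ij}.$$

Its second smallest eigenvalue $\lambda_2(Q)$ is its smallest eigenvalue on $S$. It is positive when the support of $p$ connects $V$.

For linear rates we use a constant $\sigma>0$ such that

$$\|\Pi\nabla f(x)\|^2\ge2\sigma\,\delta(x)\qquad\forall x\in S.\tag{2.4}$$

This holds if $f$ is $\sigma$-strongly convex on $S$. For a quadratic with Hessian $H$, the best $\sigma$ is the smallest positive eigenvalue of $\Pi H\Pi$.

An edge drawn independently from $p$ decreases $f$ by at least $\frac12\lambda_2(Q)\|\Pi\nabla f(x)\|^2$ in expectation [1, (3.6)]. This gives our two benchmarks, the second under (2.4):

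$$\mathbb E\,\delta(x_k)\le\frac{2R^2(x_0)}{\lambda_2(Q)k},\qquad \mathbb E\,\delta(x_k)\le(1-\sigma\lambda_2(Q))^k\,\delta(x_0).\tag{2.5}$$

## 3. Coordinate descent along a Markov chain.

A *walk* is a sequence of nodes with $(i_k,i_{k+1})\in E$ for all $k$. Starting from $x_0\in S$, we run the following method.

**Walk Coordinate Descent (WCD) Method**

1) Move the token from $i_k$ to a neighbor $i_{k+1}$.

2) Obtain $x_{k+1}$ from $x_k$ by the step (2.3) on the edge $(i_k,i_{k+1})$.

The iterates are feasible and $f(x_k)$ is nonincreasing.

Suppose that the walk is an irreducible Markov chain with transition matrix $P$ and stationary distribution $\pi$. We compare it with independent sampling at the same edge frequencies,

$$p_{ij}=\pi_iP_{ij}+\pi_jP_{ji}.$$

Note that $\pi_i=\frac12\sum_jp_{ij}\le\frac12$.

With $e_i$ the standard basis of $\mathbb R^N$, define

$$\tilde Q=\frac14\sum_{(i,j)\in E}p_{ij}\Big(\frac{e_i}{\sqrt{L_i}}-\frac{e_j}{\sqrt{L_j}}\Big)\Big(\frac{e_i}{\sqrt{L_i}}-\frac{e_j}{\sqrt{L_j}}\Big)^T,\qquad \mu=\min\{\lambda_2(Q),\lambda_2(\tilde Q)\}.$$

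Thus $\lambda_2(\tilde Q)$ is the best constant in the inequality

$$\lambda_2(\tilde Q)\,\min_c\sum_iL_i(\phi_i-c)^2\le\frac14\sum_{(i,j)\in E}p_{ij}(\phi_i-\phi_j)^2\qquad\forall\phi\in\mathbb R^N.\tag{3.1}$$

Summing over coordinates extends (3.1) to vector-valued $\phi$.

LEMMA 3.1. *Let $r_i=L_i/\|a_i\|^2$ and $\chi=r_{\max}/r_{\min}$. Then $\mu\ge\lambda_2(Q)/\chi$. In particular, $\mu=\lambda_2(Q)$ if the $r_i$ are equal.*

*Proof.* Put $\alpha_i=\|a_i\|^2$. Given $\phi$, subtract a constant so that $\sum_i\alpha_i\phi_i=0$. The vector $u$ with blocks $\phi_ia_i$ then lies in $S$, and

$$\|Q_{ij}u\|^2=\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}(\phi_i-\phi_j)^2\le\frac{L_{ij}}{4r_{\min}}(\phi_i-\phi_j)^2,\qquad \|u\|^2\ge\frac1{r_{\max}}\sum_iL_i\phi_i^2.$$

Inserting both bounds in $\lambda_2(Q)\|u\|^2\le u^TQu$ gives (3.1) with the constant $\lambda_2(Q)/\chi$. □

### 3.1. Rate of convergence in expectation.

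Let $f$ be quadratic. Factor its Hessian as $M^TM$ with $M=[M_1\cdots M_N]$, so that $\|M_i\|^2\le L_i$. Fix $x^*\in X^*$ and use the residual $y=M(x-x^*)$, which ranges over the subspace $W=MS$. Since $\Pi\nabla f(x^*)=0$, we have $\delta(x)=\frac12\|y\|^2$. Condition (2.4) becomes

$$\|\Pi M^Ty\|^2\ge\sigma\|y\|^2\qquad\forall y\in W.\tag{3.2}$$

The step (2.3) becomes

$$y^+=(I-B_{ij})y,\qquad B_{ij}=\frac1{L_{ij}}MQ_{ij}M^T.$$

The operator $B_{ij}$ maps $W$ into itself. It satisfies $0\preceq B_{ij}\preceq I$ because $\|[M_i\ M_j]\|^2\le L_{ij}$.

Under Markov sampling, the residual is correlated with the position of the token. We therefore need an inequality that allows a different residual at each node. The idea is to apply $Q$ to the vector whose $i$th block is the gradient *as seen from node $i$*.

LEMMA 3.2. *Suppose that (3.2) holds and that $\sigma\pi_i\le L_i$ for all $i$. For $u_1,\dots,u_N\in W$ put*

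$$z_{ij}=\frac{u_i+u_j}2,\qquad w_{ij}=\frac{u_i-u_j}2,\qquad \mathcal D=\sum_{(i,j)\in E}p_{ij}\big(z_{ij}^TB_{ij}z_{ij}+\|w_{ij}\|^2\big).$$

*Then $\mathcal D\ge\frac{\sigma\mu}{12}\sum_i\pi_i\|u_i\|^2$.*

*Proof.* Let $h\in\mathbb R^n$ have blocks $h_i=M_i^Tu_i$. Blocks $i$ and $j$ of $h-M^Tz_{ij}$ are $M_i^Tw_{ij}$ and $-M_j^Tw_{ij}$. Their squared norms sum to at most $L_{ij}\|w_{ij}\|^2$. Since $Q_{ij}$ is a projector that ignores all other blocks,

$$\frac{\|Q_{ij}h\|^2}{L_{ij}}\le2z_{ij}^TB_{ij}z_{ij}+2\|w_{ij}\|^2.$$

Averaging over the edges gives

$$\mu\|\Pi h\|^2\le h^TQh\le2\mathcal D.\tag{3.3}$$

Let $\bar u=\sum_iL_iu_i/\sum_iL_i$, which lies in $W$. By (3.1),

$$\sum_iL_i\|u_i-\bar u\|^2\le\mathcal D/\mu.$$

The left side is at least $\|M^T\bar u-h\|^2$. It is also at least $\sigma\sum_i\pi_i\|u_i-\bar u\|^2$. The triangle inequality, (3.2) and (3.3) now give

$$\Big(\sigma\sum_i\pi_i\|u_i\|^2\Big)^{1/2}\le\|\Pi M^T\bar u\|+\sqrt{\mathcal D/\mu}\le\|\Pi h\|+2\sqrt{\mathcal D/\mu}\le(2+\sqrt2)\sqrt{\mathcal D/\mu}.$$

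Finally, $(2+\sqrt2)^2<12$. □

THEOREM 3.3. *Let $f$ be a quadratic satisfying Assumption 1 and (2.4). Let the walk be an irreducible Markov chain with $i_0\sim\pi$, and suppose that $\sigma\pi_i\le L_i$ for all $i$. Then (WCD) satisfies*

$$\mathbb E\,\delta(x_k)\le2\sqrt n\,\exp\Big(-\frac{\sigma\mu}{12}k\Big)\,\delta(x_0).\tag{3.4}$$

*If the chain starts at a fixed node $i$, the bound holds with $n/\pi_i$ in place of $n$.*

The condition $\sigma\pi_i\le L_i$ is automatic when $f$ is $\sigma$-strongly convex on $\mathbb R^n$. In general it can be met by decreasing $\sigma$.

*Proof.* Consider families $X=(X_i)_{i\in V}$ of linear operators on $W$, with the inner product $\langle X,Y\rangle_\pi=\sum_i\pi_i\operatorname{tr}(X_i^TY_i)$. Put $A_{ij}=I-B_{ij}$ and

$$(\mathcal TX)_i=\sum_jP_{ij}A_{ij}X_jA_{ij}.$$

Let $J$ be the family whose members are all the identity of $W$. Then $\|J\|_\pi\le\sqrt n$. By the Markov property and induction on $k$,

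$$\mathbb E\big[\|y_k\|^2\mid i_0=i\big]=y_0^T(\mathcal T^kJ)_i\,y_0.\tag{3.5}$$

Both marginals of $(\pi_iP_{ij})$ equal $\pi$. Hence, with $\|\cdot\|_F$ the Frobenius norm,

$$\langle X,X-\mathcal TX\rangle_\pi=\sum_{i,j}\pi_iP_{ij}\Big[\tfrac12\|X_i\|_F^2+\tfrac12\|X_j\|_F^2-\operatorname{tr}(X_i^TA_{ij}X_jA_{ij})\Big].$$

Fix an edge and write $A=A_{ij}$, $Z=(X_i+X_j)/2$ and $D=(X_i-X_j)/2$. The map $Y\mapsto AYA$ is self-adjoint, so the bracket equals

$$\|Z\|_F^2-\operatorname{tr}(Z^TAZA)+\|D\|_F^2+\operatorname{tr}(D^TADA).$$

Since $0\preceq A\preceq I$, the last trace is nonnegative and $\operatorname{tr}(Z^TAZA)\le\operatorname{tr}(Z^TAZ)$. The bracket is therefore at least $\operatorname{tr}(Z^TB_{ij}Z)+\|D\|_F^2$, which is symmetric in $i$ and $j$. Apply Lemma 3.2 to $u_i=X_ib$ and sum over $b$ in an orthonormal basis of $W$. We obtain

$$\langle X,X-\mathcal TX\rangle_\pi\ge\gamma\|X\|_\pi^2,\qquad\gamma=\sigma\mu/12.$$

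It follows that $X(t)=e^{t(\mathcal T-I)}J$ satisfies $\frac d{dt}\|X(t)\|_\pi^2\le-2\gamma\|X(t)\|_\pi^2$. Thus $\|X(k)\|_\pi\le\sqrt n\,e^{-\gamma k}$. Expanding the exponential and using (3.5),

$$\sum_{m\ge0}e^{-k}\frac{k^m}{m!}\,\mathbb E\|y_m\|^2=\sum_i\pi_i\,y_0^TX_i(k)y_0\le\sqrt n\,e^{-\gamma k}\|y_0\|^2.$$

The sequence $\mathbb E\|y_m\|^2$ is nonincreasing, and a Poisson variable with integer mean $k$ has median $k$. So the left side is at least $\frac12\mathbb E\|y_k\|^2$, which proves (3.4). For a fixed starting node, use $\|X_i(k)\|_F\le\|X(k)\|_\pi/\sqrt{\pi_i}$. □

When $\chi=1$, the exponent in (3.4) is within a factor 12 of the exponent in (2.5), however slowly the chain mixes. We next give the sublinear form of the bound and a local version for nonquadratic objectives.

COROLLARY 3.4. *Let $\|a_i\|=1$ and $L_i=L$ for all $i$, and let $f$ be a quadratic with a unique minimizer on $S$. For every irreducible chain with $i_0\sim\pi$,*

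$$\mathbb E\,\delta(x_k)\le\frac{3\ln(4n)\,R^2(x_0)}{\lambda_2(Q)\,k}.$$

*Proof.* Let $\sigma$ be the smallest eigenvalue of the Hessian on $S$. Then $\delta(x_0)=\sigma R^2(x_0)/2$. Also $\sigma\le2L$ by (2.2), so $\sigma\pi_i\le L$. Put $t=\sigma\lambda_2(Q)k/12$. Monotonicity, Lemma 3.1 and (3.4) give

$$\mathbb E\,\delta(x_k)\le\frac{6R^2(x_0)}{\lambda_2(Q)k}\;t\min\{1,2\sqrt n\,e^{-t}\}.$$

Since $\ln(2\sqrt n)\ge1$, we have $t\min\{1,2\sqrt n\,e^{-t}\}\le\ln(2\sqrt n)$. □

COROLLARY 3.5. *Let $f$ satisfy Assumption 1, be $\sigma$-strongly convex on $\mathbb R^n$, and be twice differentiable at $x^*$. For every irreducible chain, almost surely,*

$$\limsup_{k\to\infty}\frac1k\ln\delta(x_k)\le-\frac{\sigma\mu}{12}.$$

*Proof.* By (2.3), the steps $x_{k+1}-x_k$ tend to zero. Almost surely, the chain follows infinitely often a fixed finite walk that covers the support of $p$. The iterates at the starts of these traversals have a limit point $\bar x$, and $Q_{ij}\nabla f(\bar x)=0$ whenever $p_{ij}>0$. Hence $\bar x=x^*$ and $\delta(x_k)\to0$.

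Fix $\gamma'<\sigma\mu/12$. Apply Theorem 3.3 to the quadratic Taylor model of $f$ at $x^*$. For some $K$, its expected relative error after $K$ steps is at most $\frac12e^{-\gamma'K}$ from every starting node.

There are finitely many walks of length $K$. Along each of them, the iterates for $f$ and for the model differ by $o(\|x-x^*\|)$ as the starting point $x$ tends to $x^*$. So there is $\eta>0$ such that $\delta(x_k)\le\eta$ implies

$$\mathbb E[\delta(x_{k+K})\mid i_0,\dots,i_k]\le e^{-\gamma'K}\delta(x_k).$$

Let $\tau$ be the first time that $\delta(x_k)\le\eta$. Then $e^{\gamma'Km}\delta(x_{\tau+mK})$ is a nonnegative supermartingale in $m$, hence almost surely bounded. Use monotonicity of $\delta(x_k)$ and let $\gamma'$ increase to $\sigma\mu/12$. □

### 3.2. Selection of the transition probabilities.

Both eigenvalues in $\mu$ are needed, and giving the token a memory does not remove either of them.

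THEOREM 3.6. *Let $n_i\ge2$ for all $i$. Let $(i_k)$ be any stationary random walk, not necessarily Markov, whose edge frequencies $p$ connect $V$. There are quadratics satisfying Assumption 1 and (2.4), with arbitrarily small $\sigma$, and nonoptimal points $x_0\in S$ such that*

$$\mathbb E\,\delta(x_k)\ge\tfrac14\,e^{-150\sigma\mu k}\,\delta(x_0)\qquad\forall k\ge0.$$

*Proof.* We use Jensen's inequality and the bound $(1-t)^2\ge e^{-4t}$ for $0\le t\le\frac12$.

*Case $\mu=\lambda_2(Q)$.* Let $u\in S$ be a unit eigenvector for $\lambda_2(Q)$. Take $f(x)=\frac\sigma2\langle u,x\rangle^2$ with $\sigma\le\min_iL_i$, and $x_0=u$. A step on $(i,j)$ multiplies $\delta$ by $(1-\sigma\|Q_{ij}u\|^2/L_{ij})^2$. Hence $\mathbb E\,\delta(x_k)\ge e^{-4\sigma\mu k}\delta(x_0)$.

*Case $\mu=\lambda_2(\tilde Q)$.* Choose $\phi$ extremal in (3.1), normalized so that

$$\sum_iL_i\phi_i=0,\qquad\sum_iL_i\phi_i^2=1,\qquad\sum_{(i,j)\in E}p_{ij}(\phi_i-\phi_j)^2=4\mu.$$

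Choose unit vectors $b_i\perp a_i$ in $\mathbb R^{n_i}$. For small $\varepsilon>0$ put

$$v_i=(\sin\varepsilon\phi_i,\ \cos\varepsilon\phi_i)^T,\qquad M_i=\sqrt{L_i}\,v_ib_i^T,\qquad f(x)=\tfrac12\|Mx\|^2.$$

The range of $M^T$ lies in $S$, so (2.4) holds with $\sigma$ the smaller eigenvalue of $MM^T=\sum_iL_iv_iv_i^T$. This matrix has trace $\sum_iL_i$ and determinant

$$\sum_{i<j}L_iL_j\sin^2\big(\varepsilon(\phi_i-\phi_j)\big)=(1+o(1))\,\varepsilon^2\sum_iL_i.$$

Thus $\sigma=(1+o(1))\varepsilon^2$ as $\varepsilon\to0$.

Here $B_{ij}=(L_iv_iv_i^T+L_jv_jv_j^T)/L_{ij}$. A step from $i$ to $j$ therefore gives

$$|\langle v_j,y^+\rangle|=\frac{L_i}{L_{ij}}\,\big|\langle v_j-\langle v_i,v_j\rangle v_i,\ y\rangle\big|\le\varepsilon|\phi_i-\phi_j|\,\|y\|.\tag{3.6}$$

Choose $x_0\in S$ with $y_0=(1,0)^T$. Put

$$\theta_{-1}=\varepsilon\max_i|\phi_i|,\qquad\theta_t=\varepsilon|\phi_{i_t}-\phi_{i_{t+1}}|,\qquad\beta_t=(2\theta_{t-1}+\theta_t)^2.$$

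Take $\varepsilon$ so small that always $\beta_t\le\frac12$.

We claim that $|\langle v_{i_t},y_t\rangle|\le2\theta_{t-1}\|y_t\|$ for all $t$. This holds for $t=0$. If it holds for $t$, then both $\langle v_{i_t},y_t\rangle^2$ and $\langle v_{i_{t+1}},y_t\rangle^2$ are at most $\beta_t\|y_t\|^2$. Hence $\langle y_{t+1},y_t\rangle\ge(1-\beta_t)\|y_t\|^2$, and so

$$\|y_{t+1}\|\ge(1-\beta_t)\|y_t\|\ge\tfrac12\|y_t\|.$$

Together with (3.6), this proves the claim for $t+1$.

For $t\ge1$, stationarity gives $\mathbb E\beta_t\le9\,\mathbb E\theta_0^2=36\varepsilon^2\mu$. Therefore $\mathbb E\,\delta(x_k)\ge\frac14e^{-144\varepsilon^2\mu k}\delta(x_0)$. For small $\varepsilon$ we have $144\varepsilon^2\le150\sigma$. □

Theorems 3.3 and 3.6 show that $\mu$ is the quantity to maximize. With $\omega=(\sqrt{L_1},\dots,\sqrt{L_N})^T$, this is the SDP

$$\max_{t,\,p}\Big\{t:\ \ Q\succeq t\Pi,\ \ \tilde Q\succeq t\Big(I_N-\frac{\omega\omega^T}{\omega^T\omega}\Big),\ \ p\ge0,\ \ \sum_{(i,j)\in E}p_{ij}=1\Big\}.\tag{3.7}$$

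A solution $p^*$ is realized by the reversible chain $P_{ij}=p^*_{ij}/\sum_lp^*_{il}$. For quadratics with blocks of dimension at least two, this chain has the best worst-case exponent among all stationary walks as $\sigma\to0$, up to an absolute constant. If $\chi=1$, the second matrix inequality is redundant by Lemma 3.1. The probabilities that maximize $\lambda_2(Q)$, as proposed in [1], then serve for the walk as well.

### 3.3. Examples.

*The cycle.* Take scalar blocks, $a_i=1$, $L_i=L$, and the simple random walk on a cycle. Then $\mu=\sin^2(\pi/N)/(LN)$. For a strongly convex quadratic, relative accuracy $\epsilon$ takes $\mathcal O(N^3(L/\sigma)\ln(N/\epsilon))$ steps. The relaxation time of the walk, of order $N^2$, does not appear as a further factor.

*The Google problem.* The test problem of [1] is quadratic with $a_i=1$, and a translation puts it in the form (2.1). If no page links to itself, then $2\le L_i\le4$. So (3.4) holds with $\mu\ge\lambda_2(Q)/2$ for every irreducible chain and every $\sigma\le4$ satisfying (2.4).

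*Unequal constants.* On a path, take $\|a_i\|=1$, $L_1=L_N=N^3$ and all other $L_i=1$. Put probability $\frac14$ on each end edge and spread the rest evenly. The Cauchy–Schwarz inequality along the path gives $1/\lambda_2(Q)=\mathcal O(N^3)$. On the other hand, $\phi_i=i$ in (3.1) gives $\mu=\mathcal O(N^{-5})$ for every $p$. So some dependence on $\chi$ in Lemma 3.1 is necessary.

## 4. General convex objectives.

We now allow every $f$ satisfying Assumption 1, but assume homogeneous data:

$$\|a_i\|=1,\qquad L_i=L\qquad\forall i\in V.\tag{4.1}$$

Let $\operatorname{dist}$ denote distance in $G$. Choose a root $c$ that minimizes $\sum_v\operatorname{dist}(c,v)^2$, and put

$$d_v=\operatorname{dist}(c,v),\qquad D_1=\sum_vd_v,\qquad D_2=\sum_vd_v^2.$$

In a *round trip*, the token draws a target $v$ with probability $d_v/D_1$, walks from $c$ to $v$ along a shortest path, and returns the same way. Different round trips are independent. Each has expected length $2D_2/D_1$.

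### 4.1. Rate of convergence in expectation.

LEMMA 4.1. *Assume (4.1). Let (WCD) start at $x\in S$ and follow a walk $v_0,\dots,v_h$ with $h\ge1$, decreasing $f$ by $\Delta$ in total. Put $\rho=\langle a_{v_0},\nabla_{v_0}f(x)\rangle$. Then*

$$\|\nabla_{v_0}f(x)-\rho a_{v_0}\|^2\le4L\Delta,\qquad\|\nabla_{v_h}f(x)-\rho a_{v_h}\|^2\le32Lh\Delta.$$

*Proof.* Let $g^t=\nabla f(x_t)$ and $s_t=\|Q_{v_tv_{t+1}}g^t\|$. By (2.3), $\sum_{t<h}s_t^2\le4L\Delta$.

We first bound the effect of one step on an arbitrary block $v$. The function $z\mapsto f(z)-f(x_t)-\langle g^t,z-x_t\rangle$ is nonnegative and satisfies Assumption 1. By (2.2), its value at $x_{t+1}$ is at most $s_t^2/(4L)$. A gradient step from $x_{t+1}$ in block $v$ lowers it by at least $\|g_v^{t+1}-g_v^t\|^2/(2L)$. Hence

$$\|g_v^{t+1}-g_v^t\|\le s_t/\sqrt2\qquad\forall v\in V.\tag{4.2}$$

For any vector $g$, write $g_i=q_ia_i+g_i^\perp$ with $g_i^\perp\perp a_i$. Then

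$$\|Q_{ij}g\|^2=\|g_i^\perp\|^2+\|g_j^\perp\|^2+\tfrac12(q_i-q_j)^2.$$

At $t=0$ this proves the first claim. With $\rho_t=\langle a_{v_t},g^t_{v_t}\rangle$, it also gives

$$\|g^t_{v_{t+1}}-\rho_ta_{v_{t+1}}\|\le\sqrt2\,s_t.$$

Combining this with (4.2) yields $|\rho_{t+1}-\rho_t|\le3s_t/\sqrt2$. For $v=v_h$ we conclude that

$$\|g_v^0-\rho_0a_v\|\le\|g_v^0-g_v^{h-1}\|+\|g_v^{h-1}-\rho_{h-1}a_v\|+|\rho_{h-1}-\rho_0|\le2\sqrt2\sum_{t<h}s_t.$$

The second claim follows from the Cauchy–Schwarz inequality. □

THEOREM 4.2. *Let $f$ satisfy Assumption 1 and assume (4.1). Let $\hat x_m$ be the iterate after $m\ge1$ round trips, and let $k=2mD_2/D_1$ be the expected number of steps taken. Then*

$$\mathbb E\,\delta(\hat x_m)\le\frac{72LD_2R^2(x_0)}k,\qquad\text{and under (2.4),}\qquad\mathbb E\,\delta(\hat x_m)\le\exp\Big(-\frac{\sigma k}{36LD_2}\Big)\delta(x_0).$$

*Moreover, there is an absolute constant $C$ such that every distribution $p$ on $E$ satisfies*

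$$LD_2\,\lambda_2(Q)\le C\ln^2N.\tag{4.3}$$

*Proof.* Consider a round trip starting at $x$. Let $\Delta_v$ be its decrease when the target is $v$, and let $\bar\Delta=\sum_vd_v\Delta_v/D_1$ be its expected decrease. The number $\rho$ of Lemma 4.1 is the same for all targets. Therefore

$$\|\Pi\nabla f(x)\|^2\le\|\nabla f(x)-\rho a\|^2\le4L\bar\Delta+32L\sum_vd_v\Delta_v\le36LD_1\bar\Delta.$$

By convexity, $\delta(x)\le R(x_0)\|\Pi\nabla f(x)\|$. Thus $\psi_m=\mathbb E\,\delta(\hat x_m)$ satisfies

$$\psi_{m+1}\le\psi_m-\frac{\psi_m^2}{36LD_1R^2(x_0)},$$

and so $\psi_m\le36LD_1R^2(x_0)/m$. Under (2.4) we get instead $\psi_{m+1}\le(1-\sigma/(18LD_1))\psi_m$. Substituting $m=kD_1/(2D_2)$ proves both rates.

For (4.3) we use Bourgain's theorem [17]. It provides an absolute constant $C_0$ and points $\Phi_i$ in a Euclidean space such that

$$\frac{\operatorname{dist}(i,j)}{C_0\ln N}\le\|\Phi_i-\Phi_j\|\le\operatorname{dist}(i,j).$$

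Let $\bar\Phi$ be their mean. By the choice of $c$,

$$D_2\le\frac1N\sum_{i,j}\operatorname{dist}(i,j)^2\le2C_0^2\ln^2N\sum_i\|\Phi_i-\bar\Phi\|^2.$$

By Lemma 3.1 and (3.1), $L\lambda_2(Q)\sum_i\|\Phi_i-\bar\Phi\|^2\le\frac14$. This proves (4.3). □

Round trips thus match both bounds in (2.5), even for the best $p$, within a factor $\mathcal O(\ln^2N)$ in the number of steps. They need only a shortest path tree, and no SDP. On a path or a square grid, one coordinate function can replace $\Phi$ in the last two estimates, and the factor becomes constant.

### 4.2. A lower bound for all walks.

We use the graphs of Lubotzky, Phillips and Sarnak [18]. They form an infinite family of connected 6-regular graphs with girth at least $\frac23\log_5N$ and second largest adjacency eigenvalue at most $2\sqrt5$. For such a graph, let $\ell$ be the largest integer with $4\ell$ less than the girth. Then $\ell$ has order $\ln N$. We take $N$ large enough that $\ell\ge3$.

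THEOREM 4.3. *For each such graph and each horizon $K$, there is a quadratic problem satisfying Assumption 1 and (4.1), with block dimensions depending on $K$, such that:*

*(i) condition (2.4) holds with $\sigma\lambda_2(Q)\ge\frac1{16}$ for uniform $p$, so independent sampling gives $\mathbb E\,\delta(x_k)\le(15/16)^k\delta(x_0)$;*

*(ii) along every walk, even one chosen with knowledge of $f$, (WCD) satisfies*

$$\delta(x_k)\ge\frac1N\exp\Big(-\frac{20(k+1)}{\ell^2}\Big)\delta(x_0)>0\qquad\forall k\le K.$$

*Proof.* Let $T$ be the set of non-backtracking walks in $G$ of length at most $K$. Joining each walk to its one-step extensions makes $T$ a forest with $N$ roots. We say that $u\in T$ *lies over* its last node in $G$. Two distinct vertices of one tree that lie over the same node are more than $4\ell$ apart. Indeed, the path between them projects to a closed non-backtracking walk, which contains a cycle.

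*Slowly turning vectors.* Take a Euclidean space $Y$ with one orthonormal basis vector for each vertex of $T$ whose depth is divisible by $\ell$, and one extra basis vector for each root. For $u\in T$, let $b_q(u)$ be the basis vector of its ancestor at depth $q\ell$, which may be $u$ itself. Let $b_{-1}(u)$ be the extra vector of its root. If $u$ has depth $q\ell+r$ with $0\le r<\ell$, put

$$\varphi_u=\cos\Big(\frac{\pi r}{2\ell}\Big)b_{q-1}(u)+\sin\Big(\frac{\pi r}{2\ell}\Big)b_q(u).$$

These are unit vectors, and those of adjacent vertices make the angle $\pi/(2\ell)$.

A basis vector occurs only in the $\varphi_u$ of descendants $u$ at distance less than $2\ell$ from its vertex. Hence $\varphi_u\perp\varphi_{u'}$ unless $u$ and $u'$ are in the same tree and at most $4\ell-2$ apart. In particular, the vectors of the vertices over a node $i$ are orthonormal. Let $\Theta_i$ be the projector onto their span. The same distance bounds give

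$$\Theta_i\varphi_u=\langle\varphi_u,\varphi_v\rangle\varphi_v\quad\text{whenever $v$ lies over $i$ and is within distance 2 of $u$.}\tag{4.4}$$

*The problem.* Block $i$ is a pair $(\xi_i,z_i)\in\mathbb R\times Y$, and $a_i=(1,0)$. Let

$$f(x)=\tfrac12\|y\|^2,\qquad y=\sum_{\text{roots }o}\varphi_o+\sum_i(I-\Theta_i)z_i,\qquad x_0=0.$$

Assumption 1 holds with $L=1$. A step on $(i,j)$ replaces $y$ by $\frac12(\Theta_i+\Theta_j)y$.

*Proof of (i).* Let $n(r)$ be the size of a ball of radius $r$ in the 6-regular tree. The girth condition gives $N\ge n(2\ell)\ge2n(2\ell-1)$. So each basis vector occurs in at most $N/2$ of the $\varphi_u$. By the Cauchy–Schwarz inequality,

$$\sum_i\Theta_i=\sum_{u\in T}\varphi_u\varphi_u^T\preceq\tfrac N2I.$$

Hence $\sum_i(I-\Theta_i)\succeq\frac N2I$. It follows that $f^*=0$, that $\delta(x_0)=N/2$, and that (2.4) holds with $\sigma=N/2$.

For uniform $p$, the matrix $Q$ acts as $1/N$ on the variables $z$. On the variables $\xi$ it acts as the graph Laplacian divided by $12N$. Since $6-2\sqrt5>\frac32$, we get $\lambda_2(Q)\ge1/(8N)$.

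*Proof of (ii).* The space $Y$ is an orthogonal sum of $N$ subspaces, one for each tree, and every $\Theta_i$ preserves them. Given a walk, let $y'_k$ be the component of $y_k$ that belongs to the tree rooted over $i_0$. Lift the walk to a walk $u_0,\dots,u_K$ in this tree, starting at the root, and put $u_{-1}=u_0$.

We show by induction that

$$y'_k=\alpha_k\varphi_{u_{k-1}}+\beta_k\varphi_{u_k},\qquad\alpha_k,\beta_k\ge0,\qquad\alpha_k+\beta_k\ge\cos^k(\pi/\ell).$$

This is clear for $k=0$. By (4.4), the next step has the same form with

$$\alpha_{k+1}=\tfrac12\langle y'_k,\varphi_{u_k}\rangle,\qquad\beta_{k+1}=\tfrac12\langle y'_k,\varphi_{u_{k+1}}\rangle.$$

Vertices within distance 2 have vectors at an angle of at most $\pi/\ell$. So each of these two numbers is at least $\frac12(\alpha_k+\beta_k)\cos(\pi/\ell)$, which completes the induction.

Finally, $\|y_k\|\ge\langle y'_k,\varphi_{u_k}\rangle\ge\cos^{k+1}(\pi/\ell)$. Since $\cos t\ge e^{-t^2}$ on $[0,\pi/3]$ and $2\pi^2<20$, statement (ii) follows. □

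The horizon $K$ is arbitrary, so the factor $1/N$ does not affect the exponent. Thus the loss $\ln^2N$ in the linear rate of Theorem 4.2 is optimal among bounds that do not involve the block dimensions. For the same reason, the prefactor in (3.4) cannot be replaced by a function of $N$ alone.

## 5. Conclusion.

The pairs of (RCD) need not be independent. For strongly convex quadratics, every irreducible Markov chain attains the exponent $\sigma\mu/12$, with a prefactor depending on the dimension. This is the exponent of independent sampling, up to a constant, when the ratios $L_i/\|a_i\|^2$ are equal. For general convex objectives with homogeneous data, a suitable walk costs a factor $\mathcal O(\ln^2N)$, and this is sharp for dimension-independent linear rates.

Two questions remain open. We do not know whether a Markov chain keeps the global rate on nonquadratic objectives with small blocks, since Corollary 3.5 is only asymptotic. We also do not know whether the factor $\ln^2N$ is needed in the $\mathcal O(1/k)$ bound for large $k$.
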